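\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\CADE}{{\rm CADE}}
\newcommand{\DE}{{\rm DE}}
\newcommand{\PE}{{\rm PE}}
\newcommand{\FE}{{\rm FE}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Complier Direct Effects in Clustered Trials with\\ Monotone Spillovers and Contagious Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a treatment is offered within a school or village, an offer to one person can lead others to take it, and their treatment can then affect that person's outcome. This feedback breaks the usual instrumental variables argument. We study it under bounded outcomes, a network exclusion restriction, no interference between clusters, and two monotonicity assumptions: offers never lower anyone's uptake, and peers' uptake never lowers anyone's outcome. Uptake may otherwise depend on peers' offers in any way. Suppose each cluster's offer probability is drawn from a bounded density supported away from zero and one, and the complier share is bounded below. We prove that the Wald ratio is within $O\{(r/n)^{2/3}\}$ of the complier average direct effect. Here $n$ is the cluster size and $r\le n$ is a metric dimension of the spillovers, which need not be known and equals one under stratified interference. No design can improve this order in the worst case. With $N$ individuals, the minimax error for the effect among realized compliers, over all designs and estimators, has order $N^{-1/2}+(r/n)^{2/3}$. Finally, we give a necessary and sufficient condition on the outcomes for the average feedback to vanish under every monotone pattern of uptake.
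\end{abstract}

\section{Introduction}

Many public health and social programs are evaluated by randomizing an offer of treatment. Some individuals decline the offer, and those who accept may affect the outcomes of their peers. Without such spillovers, the method of instrumental variables (IV) identifies the effect of treatment among compliers \citep{ia,air}. With spillovers, it generally does not \citep{sobel}. For cluster randomized trials (CRTs), \citet{kk} showed that the Wald ratio mixes the total effect among compliers with spillover effects among always-takers and never-takers, and they concluded that other designs or stronger assumptions are needed. The natural alternative is to randomize offers within clusters. But compliance can itself be contagious. A child's offer may persuade her friends to take a medication, and their treatment may protect her whether or not she takes it. Her offer then reaches her outcome through a second path, which we call feedback.

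Existing work mostly removes this path by assumption or settles for bounds. \citet{ki} and \citet{ditraglia} assume that uptake depends only on one's own offer. \citet{ijm} and \citet{hy} assume that a noncomplier's outcome does not respond to her own offer, and their estimands can include feedback among compliers. \citet{no} derive bounds under a related restriction. \citet{vb} and \citet{acerenza} focus on small groups such as households, and the latter show that the Wald ratio can be far from zero when every direct effect is zero. For CRTs, \citet{pk} bound the network effects, and \citet{bld} separate direct from spillover effects under cross-world assumptions. Large groups offer some hope, because few individuals can be pivotal for any one collective outcome \citep{as} and because one participant barely moves a smooth market equilibrium \citep{mkw}. Neither argument covers our setting, where a single offer can start a cascade and each individual's outcome can jump at a different level of uptake.

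In this paper, we determine how much feedback can matter when outcomes are bounded and both compliance and spillovers are monotone. First, suppose the offer probability is drawn at random for each cluster from a bounded density supported away from zero and one, and compliers are not rare. Then the Wald ratio is within $O\{(r/n)^{2/3}\}$ of the complier average direct effect, where $n$ is the cluster size and $r$ is the dimension of the spillovers. The investigator needs no network data and no model of uptake. Second, this order is a limit on identification. For every design, there are two populations that produce the same data under every assignment and whose complier effects differ by that much. Third, we characterize the spillover structures for which the average feedback vanishes under all monotone patterns of uptake. Fourth, we find the minimax rate, over all designs and estimators, for the effect among realized compliers.

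\section{Preliminaries: Notation and Assumptions}

We illustrate the assumptions with the Kenyan school deworming program of \citet{mk}, which also motivated \citet{kk}. That program was assigned by school. We consider a hypothetical version in which individual students are encouraged to take the medication, and the outcome equals one if a student is free of infection.

\subsection{Notation}

Cluster $j=1,\ldots,J$ has $n_j$ individuals, and $N=\sum_j n_j$. For individual $i$ in cluster $j$, we observe an offer $Z_{ji}\in\{0,1\}$, a treatment receipt $D_{ji}\in\{0,1\}$, and an outcome $Y_{ji}\in[0,1]$. Let $Z_j$ collect the offers in cluster $j$ and $Z$ all offers. A \emph{design} is a distribution for $Z$, chosen before the study.

Vectors are ordered coordinatewise, and distances are in the norm $\|x\|_1=\sum_i|x_i|$. For a binary vector $z$, let $z_{-i}$ omit coordinate $i$, and let $z^{i\to a}$ set that coordinate to $a$. For a function $f$ of $z$, write
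\[
\partial_i f(z)=f(z^{i\to1})-f(z^{i\to0}).
\]

\subsection{Potential Outcomes and Contagious Compliance}

We assume throughout that clusters do not affect each other. Let $D_{ji}(z)$ be the receipt of individual $i$ when the offers in cluster $j$ are $z$. Let $D_j(z)$ be the vector of all receipts and $D_{j,-i}(z)$ the vector of her peers' receipts. Let $Y_{ji}(z,a,d_{-i})\in[0,1]$ be her outcome when the offers are $z$, her receipt is $a$, and her peers' receipts are $d_{-i}$. The collection $\cF$ of these functions is called the population. It is fixed and unknown, so all randomness comes from the design.

\subsection{Assumptions}\label{sec:assume}

We say that a finite set $\cC\subset\mathbb{R}^n$ has \emph{dimension at most} $r$ if the following holds for all $x\in\cC$ and $0<\delta\le\Delta$. Any subset of $\cC$ that lies within distance $\Delta$ of $x$, and whose points are more than $\delta$ apart, has at most $(3\Delta/\delta)^r$ elements. This is a version of the doubling dimension, and it passes to subsets. By comparing volumes, a set that embeds isometrically in an $s$-dimensional normed space has dimension at most $s$. Any set has dimension at most $\log_3|\cC|$.

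\begin{itemize}
\item[(A1)] \emph{Random Saturation.} The saturations $P_1,\ldots,P_J$ are independent draws from a density that is bounded by $\kappa$ and supported in $[\epsilon,1-\epsilon]$, where $0<\epsilon<1/2$. Given the saturations, the offers are independent and $Z_{ji}\sim{\rm Bernoulli}(P_j)$.
\item[(A2)] \emph{Relevance.} $\tau_D=N^{-1}\sum_{j,i}E\,\partial_iD_{ji}(Z_j)>0$.
\item[(A3)] \emph{Network Exclusion Restriction.} $Y_{ji}(z,a,d_{-i})=Y_{ji}(a,d_{-i})$ does not depend on $z$.
\item[(A4)] \emph{Monotone Compliance.} $D_{ji}(z)$ is nondecreasing in every coordinate of $z$.
\item[(A5)] \emph{Monotone Spillovers.} $Y_{ji}(a,d_{-i})$ is nondecreasing in $d_{-i}$ for $a=0,1$.
\item[(A6)] \emph{Spillovers of Dimension $r_j\ge1$.} There are nondecreasing maps $g_j^0,g_j^1:\{0,1\}^{n_j}\to[0,1]^{n_j}$, each with a range of dimension at most $r_j$, such that $Y_{ji}(d_i,d_{-i})=g_{ji}^{d_i}(d)$ for all $i$ and $d$. We write $R=\sum_jr_j$.
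\end{itemize}

Assumption (A1) is a randomized saturation design \citep{hh,baird} with a continuum of saturations. For example, each school could draw $P_j$ uniformly from $[1/4,3/4]$. Assumption (A3) is taken from \citet{kk}. Assumption (A4) extends their monotonicity assumption to offers made within a cluster. It allows imitation, joint decisions among friends, and school-wide cascades, but it excludes free riding. Assumption (A5) extends their assumption of non-negative spillovers from untreated to treated individuals. We place no sign restriction on the effect of one's own treatment.

Assumption (A6) measures the complexity of the spillovers. It implies (A5). Conversely, (A5) implies (A6) with $r_j=n_j$, by taking $g_{ji}^a(d)=Y_{ji}(a,d_{-i})$. The dimension is much smaller in common models.
\begin{itemize}
\item Under stratified interference \citep{hh,kk}, outcomes depend on peers only through the number treated. Let $g_{ji}^a(d)$ be the outcome with receipt $a$ and $\sum_ld_l-a$ treated peers, truncating this number to $\{0,\ldots,n_j-1\}$. Under (A5), the range of $g_j^a$ is totally ordered, so $x\mapsto\sum_ix_i$ embeds it in the line. Hence $r_j=1$, even if every student has a different response curve.
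\item If each $g_j^a$ is an affine function of $s$ common exposures, we may take $r_j=s$.
\item If each $g_j^a$ depends only on the numbers treated in $s$ classrooms, its range has at most $(n_j+1)^s$ points. We may take $r_j=O(s\log n_j)$.
\end{itemize}
The investigator need not know which model holds, or the value of $r_j$.

\subsection{Review: The Wald Ratio under Noncompliance and Interference}

Let $y_{ji}(z)=Y_{ji}(D_{ji}(z),D_{j,-i}(z))$ be the outcome that results from offers $z$. The intent-to-treat effect of one's own offer and the Wald ratio are
\[
\tau_Y=\frac1N\sum_{j,i}E\,\partial_iy_{ji}(Z_j),\qquad \tau=\frac{\tau_Y}{\tau_D}.
\]
Under (A1), both $\tau_Y$ and $\tau_D$ have unbiased estimators; see Section~\ref{sec:est}. If $D_{ji}(z)$ depends only on $z_i$, changing one offer leaves all peers' receipts unchanged, and $\tau$ is an average of direct effects among compliers \citep{ki}. With contagious compliance this argument fails. The offer can act through the peers' receipts, which (A3) does not exclude.

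\section{Identification}

\subsection{Target Causal Estimands}

Under (A4), $C_{ji}(z)=\partial_iD_{ji}(z)$ indicates that individual $i$ is a complier given her peers' offers \citep{ijm,hy}. Her direct effect is
\[
\DE_{ji}(z)=Y_{ji}(1,D_{j,-i}(z))-Y_{ji}(0,D_{j,-i}(z)).
\]
In the deworming example, this is the effect of taking the medication while every schoolmate's receipt stays as it is. Define
\[
\rho(Z)=\frac1N\sum_{j,i}C_{ji}(Z_j),\qquad
\theta(Z)=\frac1N\sum_{j,i}C_{ji}(Z_j)\,\DE_{ji}(Z_j).
\]
Our targets are the complier average direct effect and its realized version,
\[
\CADE=\frac{E\,\theta(Z)}{E\,\rho(Z)},\qquad
\CADE(Z)=\frac{\theta(Z)}{\rho(Z)},
\]
with $0/0=0$. Both are defined for any design. The second conditions on the assignment, in the spirit of \citet{savje}, and describes the compliers in the trial that was actually run.

To compare $\tau$ with $\CADE$, consider the spillover that individual $i$ receives from the peers whom her own offer brings into treatment:
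\[
\PE_{ji}(a;z)=Y_{ji}(a,D_{j,-i}(z^{i\to1}))-Y_{ji}(a,D_{j,-i}(z^{i\to0})).
\]
Her \emph{feedback effect} $\FE_{ji}(z)$ is $\PE_{ji}(a;z)$ at $a=D_{ji}(z^{i\to1-z_i})$, her receipt under the opposite offer. Checking the cases $z_i=0$ and $z_i=1$ gives
\begin{equation}\label{eq:unit}
\partial_iy_{ji}(z)=C_{ji}(z)\,\DE_{ji}(z)+\FE_{ji}(z).
\end{equation}
Since $\tau_D=E\,\rho(Z)$, it follows that
\begin{equation}\label{eq:decomp}
\tau=\CADE+\frac{\overline{\FE}}{\tau_D},\qquad
\overline{\FE}=\frac1N\sum_{j,i}E\,\FE_{ji}(Z_j).
\end{equation}
As in Theorem 1 of \citet{kk}, always-takers and never-takers contribute to the Wald ratio. The question is how large the total contribution $\overline{\FE}$ can be.

\subsection{Standard IV Analysis Approximates the CADE in Large Clusters}

Our first result bounds the feedback uniformly over all monotone patterns of compliance.

\begin{theorem}\label{thm:upper}
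Suppose (A1)--(A6) hold. Then
\[
0\le\tau-\CADE\le\frac{96\,(\kappa/\epsilon^2)^{1/3}}{\tau_D}\left(\frac RN\right)^{2/3}.
\]
If the saturations in (A1) instead have an arbitrary distribution on $[\epsilon,1-\epsilon]$, then $0\le\tau-\CADE\le36(\epsilon\tau_D)^{-1}(R/N)^{1/2}$.
\end{theorem}

When all clusters have size $n$ and dimension $r$, we have $R/N=r/n$. Thus, with a strong instrument, the Wald ratio regains its classical meaning whenever $r=o(n)$. No smoothness of the outcomes or stability of uptake is required. Corollary~\ref{cor:strat} records the case of the outcome model in \citet{kk}.

\begin{corollary}\label{cor:strat}
Suppose (A1)--(A5) and stratified interference hold, and let $\bar n=N/J$. Then $0\le\tau-\CADE\le96(\kappa/\epsilon^2)^{1/3}\tau_D^{-1}\bar n^{-2/3}$.
\end{corollary}

The exponent comes from balancing two facts. Divide the possible vectors of outcomes in a cluster into cells of radius about $\Delta$, and imagine making the offers one at a time in random order. By monotonicity, the vector travels a distance of at most $n$, so for suitable cells only about $rn/\Delta$ offers move it to a new cell. Random saturation keeps the design from concentrating on those offers. Within a cell, the vector has too little room to follow the individual offers, and the total feedback is at most about $\sqrt{r\Delta}$. The sum of the two terms is minimized at order $r^{2/3}n^{1/3}$.

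The proof uses three existing tools: the path formula of \citet{owen} and \citet{russo}, random partitions of metric spaces \citep{ckr,gkl}, and smoothing of a maximizer by random perturbation \citep{hannan,abernethy}. The third tool handles the dependence of the cell on the offers, and it avoids the logarithmic loss of a union bound. For $r=1$, the order $n^{1/3}$ is also that of the degrees of freedom of isotonic regression \citep{mw}.

\subsection{No Design Can Improve the Rate}

One might hope to remove the remaining error with a different design, or with an estimator that uses the observed receipts more fully. The next result shows that this is impossible in the worst case. Let $\mathcal{P}(J,n,r)$ be the class of populations with $J$ clusters of size $n$ that satisfy (A3)--(A6) with $r_j=r$ and have $\rho(z)\ge1/20$ for every assignment $z$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $J\ge1$, $n\ge n_0$ and $r\in\{1,\ldots,n\}$. For every design, there are $\cF,\cF'\in\mathcal{P}(J,n,r)$ with binary outcomes such that
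\begin{itemize}
\item[(i)] $\cF$ and $\cF'$ produce the same receipts and outcomes under every assignment;
\item[(ii)] all spillover effects are zero in $\cF$, and all direct effects are zero in $\cF'$;
\item[(iii)] $\CADE\ge E\,\theta(Z)\ge c(r/n)^{2/3}$ in $\cF$, while $\CADE=0$ in $\cF'$.
\end{itemize}
Suppose further that offers are independent Bernoulli draws given cluster saturations that take at most $M$ values. Then the pair can be chosen so that (iii) also holds with $c\{r/(nM)\}^{1/2}$ in place of $c(r/n)^{2/3}$.
\end{theorem}

The gap in Theorem~\ref{thm:lower} does not shrink with the number of clusters. It would remain even if the investigator could observe every cluster under every assignment. It is also not caused by a weak instrument. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore show that $(r/n)^{2/3}$ is the exact worst-case order of ambiguity, from stratified interference at $r=1$ to unrestricted monotone interference at $r=n$.

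The last statement has a consequence for design. With a fixed number of saturations in $[\epsilon,1-\epsilon]$, the exact order is $(r/n)^{1/2}$. A Bernoulli saturation design needs at least a constant multiple of $(n/r)^{1/3}$ saturations to reach the optimal order.

In the populations we construct, nobody takes the treatment when nobody in the cluster is offered it. This is one-sided noncompliance in the sense of \citet{kk}. However, an individual without an offer may take the treatment when her peers receive offers.

\subsection{A Necessary and Sufficient Condition for Feedback to Vanish}

Theorem~\ref{thm:lower} concerns the worst outcome model of a given dimension. We now fix the outcome model and ask when it is safe from feedback, whatever the pattern of compliance.

For a set $S$ of individuals, let $Y_{ji}(a,S)$ be the outcome of individual $i$ when her receipt is $a$ and the treated peers are $S\setminus\{i\}$. Given sets $S_1,\ldots,S_{n_j}$ in cluster $j$, let $T_i=\bigcup_{l\ne i}S_l$. Define the \emph{feedback capacity}
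\begin{equation}\label{eq:capacity}
\begin{split}
\Gamma_j=\max_{S_1,\ldots,S_{n_j}}\sum_{i=1}^{n_j}\Big\{&I(i\in S_i)\,[Y_{ji}(1,S_i)-Y_{ji}(1,T_i)]_+\\
&+I(i\notin T_i)\,[Y_{ji}(0,S_i)-Y_{ji}(0,T_i)]_+\Big\},
\end{split}
\end{equation}
where $I(\cdot)$ is the indicator function and $[x]_+=\max(x,0)$. Let $\Gamma=\sum_j\Gamma_j$. Think of $S_i$ as the students whom $i$ would recruit. The capacity measures how many students can simultaneously gain more from their own recruits than from everyone else's recruits combined. It depends only on the potential outcomes.

\begin{theorem}\label{thm:iff}
Suppose (A1) holds, and fix potential outcomes that satisfy (A3) and (A5). Taking the supremum over all receipt functions that satisfy (A4),
\[
\epsilon\,\frac\Gamma N\le\sup\overline{\FE}\le2\left(\kappa+\frac1\epsilon\right)\sqrt{\frac\Gamma N}.
\]
Hence, along any sequence of outcome models with $\epsilon$ and $\kappa$ fixed, $\sup\overline{\FE}\to0$ if and only if $\Gamma=o(N)$.
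\end{theorem}

For example, suppose students come in sibling pairs and each is protected exactly when her sibling is treated. Letting one student in each pair recruit the other shows that $\Gamma_j\ge n_j/2$, so large schools do not help.

In contrast, suppose each outcome is a function of one's own receipt and is nondecreasing in $s$ real-valued indices. Suppose the indices are common to the cluster and nondecreasing in the receipts, such as the cleanliness of $s$ water sources. A summand in \eqref{eq:capacity} is then positive only if some index is strictly larger at $S_i$ than at every other $S_l$. Thus $\Gamma_j\le2s$, and the feedback vanishes when $s$ is small relative to the cluster size.

\section{Estimation and Inference}\label{sec:est}

\subsection{Estimation}

Under (A1), let $\omega_{ji}=(Z_{ji}-P_j)/\{P_j(1-P_j)\}$ and
\[
\widehat\tau_Y=\frac1N\sum_{j,i}\omega_{ji}Y_{ji},\qquad
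\widehat\tau_D=\frac1N\sum_{j,i}\omega_{ji}D_{ji}.
\]
These Horvitz--Thompson estimators are unbiased for $\tau_Y$ and $\tau_D$. Let $\widehat\tau$ be $\widehat\tau_Y/\widehat\tau_D$ truncated to $[-1,1]$, with $\widehat\tau=0$ if $\widehat\tau_D=0$. A trial with few clusters observes only a few saturations, so we take the realized effect $\CADE(Z)$ as the target.

\begin{theorem}\label{thm:minimax}
(a) Suppose (A1) and (A3)--(A6) hold. For every $J\ge1$,
\[
E\big[\rho(Z)\,|\widehat\tau-\CADE(Z)|\big]\le8\sqrt{\frac{\kappa}{\epsilon N}}+96\left(\frac{\kappa}{\epsilon^2}\right)^{1/3}\left(\frac RN\right)^{2/3}.
\]
(b) For $J\ge1$, $n\ge n_0$ and $r\in\{1,\ldots,n\}$,
\[
\inf_{\text{\rm designs}}\ \inf_{\text{\rm estimators }T}\ \sup_{\cF\in\mathcal{P}(J,n,r)}E\,|T-\CADE(Z)|\asymp\frac1{\sqrt N}+\left(\frac rn\right)^{2/3},
\]
with absolute constants. The rate is attained by $\widehat\tau$ with saturations uniform on $[1/4,3/4]$.
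\end{theorem}

The same design and estimator are rate optimal for every $r$. When $R=O(N^{1/4})$, the error has the order $N^{-1/2}$ that one obtains without interference. This includes a single large cluster under stratified interference.

\subsection{Confidence Interval}

When the feedback is smaller than the sampling error, we can invert the IV moment condition as in \citet{ar}.

\begin{corollary}\label{cor:ci}
Suppose (A1) and (A3)--(A6) hold with $\epsilon$ and $\kappa$ fixed, $N\to\infty$, and $R=o(N^{1/4})$. For $\alpha\in(0,1)$, the set
\[
\Big\{t\in[-1,1]:\ |\widehat\tau_Y-t\,\widehat\tau_D|\le4\sqrt{\kappa/(\alpha\epsilon N)}\Big\}
\]
contains $\CADE(Z)$ with probability at least $1-\alpha-o(1)$.
\end{corollary}

Under stratified interference with equal cluster sizes, the condition on $R$ is $J=o(n^{1/3})$. The interval requires no variance estimate, but it relies on Chebyshev's inequality and is conservative.

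\section{Conclusion}

We studied trials in which both compliance and outcomes spill over within clusters. Under monotonicity, contagious compliance need not be assumed away in order to learn the direct effect among compliers. With random saturation and a strong instrument, the Wald ratio is accurate to order $(r/n)^{2/3}$, and no design or analysis does better in the worst case. The feedback capacity determines exactly which outcome models make the average feedback vanish.

The results have limits. Our constants are not optimized and are too large to give useful numerical bounds for a typical school, so the theorems describe orders of magnitude. Assumption (A4) excludes free riding. Finally, we recover the direct effect among compliers, and we do not claim to identify the spillover effect among never-takers that \citet{kk} bounded.

\appendix
\section{Proofs of Key Theorems}

When working within one cluster, we drop the index $j$. Let $E_p$ denote expectation under independent Bernoulli$(p)$ offers, and let $q=1-p$. For any $f:\{0,1\}^n\to\mathbb{R}$, conditioning on $Z_{-i}$ gives
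\begin{equation}\label{eq:parts}
E_p[(Z_i-p)f(Z)]=pq\,E_p\,\partial_if(Z).
\end{equation}
Let $U_1,\ldots,U_n$ be independent and uniform on $[0,1]$, and set $Z_i(p)=I(U_i\le p)$. Given $U_i=p$, the jump of $f(Z(\cdot))$ at time $U_i$ has the law of $\partial_if(Z)$ under $E_p$. Therefore
\begin{equation}\label{eq:path}
\int_0^1\sum_iE_p|\partial_if(Z)|\,dp=E\big[\text{total variation of }p\mapsto f(Z(p))\big].
\end{equation}
This is the path formula of \citet{owen} and \citet{russo}.

We need four lemmas. The first is a standard chaining bound \citep{dudley}, and the second is the partition of \citet{ckr} and \citet{gkl}. We prove both for completeness. Call a random vector $\eta$ a \emph{noise vector} if its coordinates are independent, have mean zero, and each lie in an interval of length two.

\begin{lemma}\label{lem:width}
Let $\cC\subset[0,1]^n$ have dimension at most $r$, and let a nonempty $S\subset\cC$ lie within distance $\Delta$ of some $x_0\in\cC$. Then $E\max_{x\in S}\ip{\eta}{x}\le9\sqrt{r\Delta}$ for every noise vector $\eta$.
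\end{lemma}

\begin{proof}
Let $S_0=\{x_0\}$. For $k\ge1$, let $S_k$ be a maximal subset of $S$ whose points are more than $2^{-k}\Delta$ apart. Then $|S_k|\le(3\cdot2^k)^r$, and $S_k=S$ for large $k$. Link each point of $S_k$ to a point of $S_{k-1}$ within distance $2^{1-k}\Delta$. Their difference $v$ has coordinates in $[-1,1]$, so $\|v\|_2^2\le\|v\|_1\le2^{1-k}\Delta$.

By Hoeffding's lemma, $\ip{\eta}{v}$ is sub-Gaussian with variance proxy $\|v\|_2^2$. The expected maximum over the links at level $k$ is thus at most $\{2\cdot2^{1-k}\Delta\log|S_k|\}^{1/2}$. Each $x\in S$ is $x_0$ plus one link from each level, and $E\ip{\eta}{x_0}=0$. Hence
\[
E\max_{x\in S}\ip{\eta}{x}\le2\sqrt{r\Delta}\sum_{k\ge1}\sqrt{2^{-k}\log(3\cdot2^k)}.
\]
The sum is less than $4.5$.
\end{proof}

\begin{lemma}\label{lem:partition}
Let $\cC$ have dimension at most $r\ge1$, and let $\Delta>0$. There is a random partition of $\cC$ in which every cell lies within distance $3\Delta$ of a point of $\cC$, and any $x,y\in\cC$ fall in different cells with probability at most $5r\|x-y\|_1/\Delta$.
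\end{lemma}

\begin{proof}
Take a maximal subset of $\cC$ whose points are more than $\Delta$ apart, and call these points centers. Order the centers uniformly at random, and independently draw $T$ uniformly from $[2\Delta,3\Delta]$. Assign each point of $\cC$ to the first center within distance $T$ of it.

Let $\delta=\|x-y\|_1$. We may assume $\delta\le\Delta$. Let $\nu(t)$ count the centers within distance $t$ of $x$, so that $\nu(\Delta)\ge1$ and $\nu(4\Delta)\le12^r$. If the first center within $T+\delta$ of $x$ is also within $T-\delta$ of $x$, then both $x$ and $y$ are assigned to it. Given $T$, the probability of separation is therefore at most
\[
1-\frac{\nu(T-\delta)}{\nu(T+\delta)}\le\log\nu(T+\delta)-\log\nu(T-\delta).
\]
Averaging over $T$ gives
\[
\frac1\Delta\int_{3\Delta-\delta}^{3\Delta+\delta}\log\nu(t)\,dt-\frac1\Delta\int_{2\Delta-\delta}^{2\Delta+\delta}\log\nu(t)\,dt\le\frac{2r\delta\log12}{\Delta}\le\frac{5r\delta}{\Delta}.\qedhere
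\]
\end{proof}

The bounds in the next lemma hold at every $z$. This is what allows us to apply them to a cell chosen by the offers.

\begin{lemma}\label{lem:smooth}
Let $p\in(0,1)$, and let $S\subset[0,1]^n$ be finite and nonempty. Suppose $E\max_{x\in S}\ip{\eta}{x}\le w$ for every noise vector $\eta$. There is a map $\psi^S:\{0,1\}^n\to[0,1]^n$ such that, for every $z$ and $i$,
\[
\max_{x\in S}\ip{z-p\mathbf1}{x-\psi^S(z)}\le w,\qquad
\partial_i\psi^S_i(z)\ge0,\qquad
\sum_l\partial_l\psi^S_l(z)\le\frac{4w}3.
\]
\end{lemma}

\begin{proof}
For $z'\in\{0,1\}^n$, fix a maximizer $\phi(z')$ of $\ip{2z'-(p+\frac12)\mathbf1}{x}$ over $x\in S$. Adding the optimality inequalities at $z'^{\,i\to1}$ and $z'^{\,i\to0}$ shows that $\partial_i\phi_i(z')\ge0$.

Given $z$, let $Z'$ have independent coordinates with $\Pr(Z_i'=1)=\frac14+\frac12z_i$, and define $\psi^S(z)=E\,\phi(Z')$. The vector $\eta=2(Z'-EZ')$ is a noise vector, and $2Z'-(p+\frac12)\mathbf1=z-p\mathbf1+\eta$. For $x\in S$, optimality gives
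\[
\ip{z-p\mathbf1}{x-\phi(Z')}\le\ip{\eta}{\phi(Z')}-\ip{\eta}{x}.
\]
Taking expectations proves the first claim.

Changing $z_i$ from zero to one raises $\Pr(Z_i'=1)$ by $\frac12$. Hence $\partial_i\psi_i^S(z)=\frac12E\,\partial_i\phi_i(Z')\ge0$. Since ${\rm Var}(Z_i')=\frac3{16}$, conditioning on $Z'_{-i}$ gives $E[\eta_i\phi_i(Z')]=\frac38E\,\partial_i\phi_i(Z')$. Therefore $\sum_i\partial_i\psi_i^S(z)=\frac43E\ip{\eta}{\phi(Z')}\le\frac43w$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $F:\{0,1\}^n\to[0,1]^n$ be nondecreasing, with a range $\cC$ of dimension at most $r\ge1$. Let $A(p)=\sum_iE_p\,\partial_iF_i(Z)$. Then $A(p)\le18\sqrt{rn}/\epsilon$ for all $p\in[\epsilon,1-\epsilon]$. If $P$ is distributed as in (A1), then
\[
E\,A(P)\le48\,(\kappa/\epsilon^2)^{1/3}\,r^{2/3}n^{1/3}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:parts}, $A(p)=E_p\ip{Z-p\mathbf1}{F(Z)}/(pq)$. Since $1/(pq)\le2/\epsilon$, Lemma~\ref{lem:width} with $S=\cC$ and $\Delta=n$ gives the first claim.

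For the second, fix $\Delta>0$, $p\in[\epsilon,1-\epsilon]$, and a realization of the partition in Lemma~\ref{lem:partition}. By Lemma~\ref{lem:width}, every cell satisfies the hypothesis of Lemma~\ref{lem:smooth} with $w=16\sqrt{r\Delta}$. Let $S(z)$ be the cell containing $F(z)$, and set $H(z)=\psi^{S(z)}(z)$. The first claim of Lemma~\ref{lem:smooth} and \eqref{eq:parts} give
\[
A(p)\le\frac{w+E_p\ip{Z-p\mathbf1}{H(Z)}}{pq}=\frac w{pq}+\sum_iE_p\,\partial_iH_i(Z).
\]

Fix $z$ and write $S=S(z)$. If $S(z^{i\to1})=S(z^{i\to0})$, both cells equal $S$, and $\partial_iH_i(z)=\partial_i\psi_i^S(z)$. Otherwise, $\partial_iH_i(z)\le1\le1+\partial_i\psi_i^S(z)$. Summing over $i$,
\[
\sum_i\partial_iH_i(z)\le\frac{4w}3+\sum_iI\{S(z^{i\to1})\ne S(z^{i\to0})\}.
\]
Now average over the partition and use $1/(pq)+4/3\le8/(3\epsilon)$. We obtain
\[
A(p)\le\frac{43\sqrt{r\Delta}}\epsilon+\frac{5r}\Delta\sum_i\sum_lE_p|\partial_iF_l(Z)|.
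\]

Each $F_l$ is nondecreasing with values in $[0,1]$. By \eqref{eq:path}, the double sum integrates to at most $n$ over $p\in[0,1]$. Hence $E\,A(P)\le43\sqrt{r\Delta}/\epsilon+5\kappa rn/\Delta$. Taking $\Delta=r^{1/3}(\epsilon\kappa n)^{2/3}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a cluster and let $F^a(z)=g^a(D(z))$ for $a=0,1$. By (A4) and (A6), both maps satisfy the hypotheses of Lemma~\ref{lem:main}.

Fix $i$ and $z$, and write $D^0=D(z^{i\to0})$ and $D^1=D(z^{i\to1})$. The value $a$ in the definition of $\FE_i(z)$ is $D_i^0$ or $D_i^1$. By (A4),
\[
D^0\le(D^0)^{i\to a}\le(D^1)^{i\to a}\le D^1.
\]
The feedback effect is the difference of $g_i^a$ between the two middle vectors. Since $g^0$ and $g^1$ are nondecreasing,
\[
0\le\FE_i(z)\le\partial_iF_i^0(z)+\partial_iF_i^1(z).
\]

Apply Lemma~\ref{lem:main} in every cluster. H\"older's inequality gives $\sum_jr_j^{2/3}n_j^{1/3}\le R^{2/3}N^{1/3}$, so
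\begin{equation}\label{eq:fe}
0\le\overline{\FE}\le96\,(\kappa/\epsilon^2)^{1/3}(R/N)^{2/3}.
\end{equation}
The first claim follows from \eqref{eq:decomp}. The second follows in the same way from the bound on $A(p)$ and $\sum_j\sqrt{r_jn_j}\le\sqrt{RN}$. Corollary~\ref{cor:strat} is the case $R=J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build the two populations from groups of $k\ge n_0$ individuals, where $n_0$ is a sufficiently large absolute constant.

\medskip\noindent\emph{Step 1: Parameters.}
Let $m=\lfloor k/8\rfloor$ and $L_0=\lceil(k/4)^{2/3}\rceil$. For a general design, set $L=L_0$. For a design with $M$ saturations, set $L=\max\{L_0,\lfloor k/(8M)\rfloor\}$, so that $L\ge k/(16M)$. Let $h=\lceil m/\sqrt L\rceil$. For $n_0$ large, $16\le L\le m$. Since $L^{3/2}\ge2m$, we also have $h\le L/2+1\le L-1$.

Cover $\{0,\ldots,m\}$ by consecutive windows of $h$ integers, starting at zero. At most $\sqrt L+1$ windows are needed, and an interval $[mp-h,mp+h]$ meets at most three of them. For a general design, keep all the windows. For a design with $M$ saturations, keep those that meet this interval for some saturation $p$. Let $w_1<\cdots<w_B$ be the left endpoints of the windows kept. In both cases,
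\[
BL\le\max\{L_0(\sqrt{L_0}+1),\,3k/8\}\le k/2
\]
for $n_0$ large.

\medskip\noindent\emph{Step 2: Receipts.}
Divide the group into $m$ ordinary compliers with $D_i(z)=z_i$, $B$ blocks of size $L$, and a remainder who never take the treatment. Let $W$ count the offers to ordinary compliers, and let $X_b$ count the offers in block $b$. Given integers $V_b$, to be chosen later, set
\[
t_b=1+\max\{0,\lfloor Lw_b/m\rfloor+V_b\}.
\]
All members of block $b$ take the treatment if
\[
W\ge w_b+h,\qquad\text{or if}\qquad W\ge w_b\ \text{ and }\ X_b\ge t_b.
\]
Otherwise, none of them does. This rule satisfies (A4), and nobody is treated when there are no offers.

\medskip\noindent\emph{Step 3: Outcomes.}
Individuals outside the blocks have outcome zero in both populations. For a member $i$ of block $b$, set
\[
Y_i(a,d_{-i})=a\ \text{ in }\cF,\qquad
Y_i(a,d_{-i})=I\Big(\sum_{l\ne i}d_l\ge w_b+bL-1\Big)\ \text{ in }\cF',
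\]
where the sum runs over the group. Claim (ii) is immediate.

If block $b$ is treated, then $W\ge w_b$ and all earlier blocks are treated. Individual $i$ then has at least $w_b+bL-1$ treated peers in the group. If block $b$ is untreated, then $W\le w_b+h-1$ and no later block is treated. She then has at most $w_b+h-1+(b-1)L\le w_b+bL-2$ treated peers in the group. So her observed outcome equals her receipt in both populations, which proves (i).

\medskip\noindent\emph{Step 4: Counting compliers in the blocks.}
Choose the division in Step 2 uniformly at random. Choose each $V_b$ uniformly among the integers in $[-5\sqrt L,5\sqrt L]$. Make these choices independently of each other and of the design.

For a general design, condition on the offers, and let $p$ be the fraction of the group that is offered treatment. Then $W$ and each $X_b$ are hypergeometric. For a design with $M$ saturations, condition on the saturation $p$. Then they are binomial. In either case, their means are $mp$ and $Lp$, and their variances are at most $m/4$ and $L/4$.

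Since $h^2\ge m$, Chebyshev's inequality gives $\Pr(|W-mp|>h)\le1/4$. It also gives $\Pr(|X_b-Lp|>2\sqrt L)\le1/16$ for each of the at most three windows that meet $[mp-h,mp+h]$. Hence, with probability more than $1/2$, $W$ lies in a kept window $b$ with $|w_b-mp|\le2h$ and $|X_b-Lp|\le2\sqrt L$. On this event, every member $i$ of block $b$ satisfies
\[
\big|X_b-Z_i-\lfloor Lw_b/m\rfloor\big|\le2\sqrt L+2+\frac{2hL}m\le4\sqrt L+4\le5\sqrt L.
\]

The event does not involve $V_b$. With conditional probability at least $1/(11\sqrt L)$, we have $V_b=X_b-Z_i-\lfloor Lw_b/m\rfloor$. In that case $X_b-Z_i=t_b-1$, so $i$ is a complier. The expected number of compliers in the blocks of the group is therefore at least $\sqrt L/22$. Fix a division and values $V_b$ for which the expectation over the design alone is at least this large.

\medskip\noindent\emph{Step 5: Forming clusters.}
Let $s=\min\{r,\lfloor n/n_0\rfloor\}$ and $k=\lfloor n/s\rfloor$. Then $n_0\le k\le2n_0n/r$ and $sk\ge n/2$. Place $s$ such groups in each cluster, applying Step 4 to each group. Anyone left over never takes the treatment and has outcome zero. The ordinary compliers ensure that $\rho(z)\ge sm/n\ge1/20$.

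In $\cF$, assumption (A6) holds with constant maps $g^a$. In $\cF'$, take $g_i^a(d)=I(K-a\ge w_b+bL-1)$ for a member $i$ of block $b$, where $K$ is the number treated in her group, and take $g_i^a=0$ for everyone else. Restricted to one group, the range of $g^a$ is totally ordered. Summing coordinates within groups therefore embeds the range isometrically in $(\mathbb{R}^s,\|\cdot\|_1)$. Thus both populations belong to $\mathcal{P}(J,n,r)$.

In $\cF'$, we have $\theta=0$. In $\cF$, $N\theta$ counts the compliers in the blocks, so
\[
\CADE\ge E\,\theta(Z)\ge\frac{s\sqrt L}{22n}\ge\frac{\sqrt L}{44k}.
\]
Since $k\le2n_0n/r$, the bound $L\ge(k/4)^{2/3}$ gives (iii), and the bound $L\ge k/(16M)$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
For the lower bound, take sets that attain \eqref{eq:capacity} in each cluster, and let the treated set under $z$ be $\bigcup_{l:z_l=1}S_l$. This rule satisfies (A4). The treated set contains $S_i$ under $z^{i\to1}$ and is contained in $T_i$ under $z^{i\to0}$. By (A5),
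\[
\PE_i(a;z)\ge[Y_i(a,S_i)-Y_i(a,T_i)]_+\qquad\text{for }a=0,1.
\]
If $z_i=0$ and $i\in S_i$, then $\FE_i(z)=\PE_i(1;z)$. If $z_i=1$ and $i\notin T_i$, then $\FE_i(z)=\PE_i(0;z)$. Each value of $Z_i$ has probability at least $\epsilon$, and $\FE_i\ge0$ always. Hence $\overline{\FE}\ge\epsilon\Gamma/N$.

For the upper bound, fix a cluster and receipt functions that satisfy (A4). Define
\begin{align*}
G_i(z)&=D_i(z^{i\to1})\,\PE_i(1;z)+\{1-D_i(z^{i\to0})\}\,\PE_i(0;z),\\
Q_i(z)&=D_i(z^{i\to0})+Y_i(0,D_{-i}(z^{i\to0}))+Y_i(1,D_{-i}(z^{i\to0})).
\end{align*}
Neither function depends on $z_i$. We have $\FE_i\le G_i$, and $Q_i$ is a sum of three nondecreasing functions with values in $[0,1]$.

Fix $p\in[\epsilon,1-\epsilon]$ and $\delta\in(0,\epsilon]$. Let $Z=Z(p)$, $Z'=Z(p+\delta)$, and $\mathcal{A}=\{i:p<U_i\le p+\delta\}$. For $i\in\mathcal{A}$, let $S_i$ be the treated set under $Z^{i\to1}$. For other $i$, let $S_i$ be empty. Write $\gamma_i$ for the $i$th summand in \eqref{eq:capacity}. We claim that
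\begin{equation}\label{eq:sprinkle}
G_i(Z)\le\gamma_i+Q_i(Z')-Q_i(Z)\qquad\text{for }i\in\mathcal{A}.
\end{equation}

To see this, let $T_i'$ be the treated set under $Z'^{\,i\to0}$. By (A4), $T_i\subset T_i'$. By (A5), for $a=0,1$,
\[
\PE_i(a;Z)\le[Y_i(a,S_i)-Y_i(a,T_i)]_++\{Y_i(a,T_i')-Y_i(a,D_{-i}(Z^{i\to0}))\}.
\]
The term in braces is the increment of the corresponding term of $Q_i$. This bounds the first term of $G_i(Z)$, because $D_i(Z^{i\to1})=I(i\in S_i)$. It bounds the second term when $i\notin T_i'$, because then $i\notin T_i$. When $i\in T_i'$, the second term is at most $1-D_i(Z^{i\to0})$, which is the increment of the first term of $Q_i$. This proves \eqref{eq:sprinkle}.

The event $i\in\mathcal{A}$ has probability $\delta$ and is independent of $(Z_{-i},Z'_{-i})$. Summing \eqref{eq:sprinkle} over $\mathcal{A}$, taking expectations, and dividing by $\delta$ gives
\[
\sum_iE_pG_i\le\frac{\Gamma_j}\delta+\sum_i(E_{p+\delta}Q_i-E_pQ_i).
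\]
The function $p\mapsto E_pQ_i$ is nondecreasing with values in $[0,3]$. Each difference on the right is therefore non-negative and integrates to at most $3\delta$. Averaging over the saturation and summing over clusters yields
\[
\overline{\FE}\le\frac{\Gamma}{N\delta}+3\kappa\delta.
\]
Since $\Gamma\le2N$, we may take $\delta=\epsilon\sqrt{\Gamma/(2N)}$, which gives the stated bound. If $\Gamma=0$, let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(a) Fix a cluster. Let $f_1,\ldots,f_n$ map $\{0,1\}^n$ to $[0,1]$, and suppose each has total variation at most $v$ along every increasing sequence of offer vectors. Given $P=p$, define $u_i(z)=qf_i(z^{i\to1})+pf_i(z^{i\to0})$. This function takes values in $[0,1]$ and does not depend on $z_i$. Checking both values of $Z_i$ shows that
\[
\xi_i:=\omega_if_i(Z)-\partial_if_i(Z)=\omega_iu_i(Z).
\]
Thus $E_p\xi_i=0$ and $E_p\xi_i^2\le2/\epsilon$. For $l\ne i$, two applications of \eqref{eq:parts} give
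\[
E_p[\xi_i\xi_l]=E_p[\partial_lu_i\,\partial_iu_l]\le E_p|\partial_lu_i|\le\epsilon^{-1}E_p|\partial_lf_i|.
\]
The last step uses $\max(p/q,q/p)\le1/\epsilon$. Average over $P$, and apply \eqref{eq:path} and $\kappa\ge1$. This gives $E(\sum_i\xi_i)^2\le(2+v)\kappa n/\epsilon$.

For $f_i=D_i$, we may take $v=1$. For $f_i=y_i$, we may take $v=3$. Indeed, along an increasing sequence, $D_i$ changes at most once, and $y_i$ is nondecreasing both before and after that step. Define
\[
e_Y=\widehat\tau_Y-\frac1N\sum_{j,i}\partial_iy_{ji}(Z_j),\qquad e_D=\widehat\tau_D-\rho(Z).
\]
Since clusters are independent,
\begin{equation}\label{eq:var}
E\,e_Y^2\le\frac{5\kappa}{\epsilon N},\qquad E\,e_D^2\le\frac{3\kappa}{\epsilon N}.
\end{equation}

Let $\beta=\CADE(Z)\in[-1,1]$ and $\Phi=N^{-1}\sum_{j,i}\FE_{ji}(Z_j)\ge0$. By \eqref{eq:unit},
\begin{equation}\label{eq:moment}
\widehat\tau_Y-\beta\,\widehat\tau_D=e_Y-\beta e_D+\Phi.
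\end{equation}
Truncation to $[-1,1]$ cannot increase the distance to $\beta$. Hence $|\widehat\tau_D|\,|\widehat\tau-\beta|\le|\widehat\tau_Y-\beta\widehat\tau_D|$. Also, $\rho(Z)\le|\widehat\tau_D|+|e_D|$ and $|\widehat\tau-\beta|\le2$. It follows that
\[
\rho(Z)\,|\widehat\tau-\beta|\le|e_Y|+3|e_D|+\Phi.
\]
Part (a) follows from \eqref{eq:fe}, \eqref{eq:var} and $\sqrt5+3\sqrt3<8$.

\medskip\noindent
(b) The upper bound follows from (a) and $\rho\ge1/20$. For the lower bound, fix a design and an estimator $T$. The two populations of Theorem~\ref{thm:lower} give the same value of $T$. Their realized effects differ by at least the value of $\theta(Z)$ in $\cF$. By the triangle inequality, the risk is at least $(c/2)(r/n)^{2/3}$ in one of them.

Next, let $D_{ji}(z)=z_i$, let there be no spillovers, and draw all $2N$ potential outcomes as independent fair coins. Every such population lies in $\mathcal{P}(J,n,r)$. Given the data, one coin per individual is unobserved, so $N\cdot\CADE(Z)$ is a known integer plus a Binomial$(N,1/2)$ variable. Each value of this variable has probability at most $N^{-1/2}$. For $N\ge16$, the variable therefore lies within $\sqrt N/8$ of any given number with probability at most $1/2$. The average risk over these populations is at least $1/(16\sqrt N)$. The larger of the two lower bounds is at least half their sum.
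\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
By \eqref{eq:var}, Minkowski's inequality and Chebyshev's inequality,
\[
|e_Y|+|e_D|\le(\sqrt5+\sqrt3)\sqrt{\kappa/(\alpha\epsilon N)}
\]
with probability at least $1-\alpha$. By \eqref{eq:fe}, $R=o(N^{1/4})$ and Markov's inequality, $\sqrt N\,\Phi\to0$ in probability. Since $\sqrt5+\sqrt3<4$, the claim follows from \eqref{eq:moment}.
\end{proof}

\end{document}
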